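\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\bs}{\boldsymbol}
\newcommand{\mX}{{\bs X}}
\newcommand{\mA}{{\bs A}}
\newcommand{\mI}{{\bs I}}
\newcommand{\mR}{{\bs R}}
\newcommand{\mS}{{\bs\Sigma}}
\newcommand{\vy}{{\bs y}}
\newcommand{\vb}{{\bs\beta}}
\newcommand{\vg}{{\bs\gamma}}
\newcommand{\vx}{{\bs\xi}}
\newcommand{\vz}{{\bs\zeta}}
\newcommand{\vr}{{\bs r}}
\newcommand{\ve}{{\bs e}}
\newcommand{\rd}{\,\mathrm{d}}

\begin{document}

\title{A Short Convergence Proof for Group Iterative Spectrum Thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Group iterative spectrum thresholding (GIST) fits sparse spectra by a relaxed iteration that accepts any thresholding rule. Its convergence theorem was originally proved by alternately minimizing an energy function of four vector arguments. We derive the theorem by completing one square. Once a suitably weighted residual is added to the objective, the energy inequality, with its exact constants, says only that the new iterate does at least as well as the old one in the thresholding problem. The proof is self-contained and extends the range of the relaxation parameter from $(0,1]$ to $(0,2)$. It also gives the convergence of GIST screening with no assumption on ties. The accompanying frequency selection bounds are corrected and obtained from one calculation.
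\end{abstract}

\section{Introduction}
\label{sec:intro}

Super-resolution spectral estimation seeks a few sinusoids in a dictionary with many more atoms than there are samples. Basis pursuit \cite{chen} treats this as an $l_1$-regularized regression, but atoms at nearby frequencies are almost collinear, which motivates nonconvex penalties. She, Wang, Li and Wu \cite{gist} proposed \textbf{group iterative spectrum thresholding} (\textbf{GIST}) to fit such penalties while keeping each sine atom paired with its cosine. The method rests on their convergence theorem \cite[Theorem 1]{gist}, which is the subject of this paper.

Two features set that theorem apart from the classical analysis of iterative soft thresholding \cite{ddd}. (a) The thresholding rule is arbitrary, so it may expand distances and its penalty may be discontinuous. (b) The iteration is relaxed \emph{before} thresholding, so it carries a second sequence that remembers all earlier steps. The proof in \cite{gist} meets these difficulties with a function of four vectors. It minimizes this function over two of its arguments, then differentiates in the other two to extract a quadratic form. The unrelaxed case and the optimality of thresholding are taken from \cite{she12}.

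We show that neither block minimization is needed. One identity, \eqref{identity} below, turns the optimality of thresholding into the desired inequality. All relaxation parameters are covered at once, and the optimality of thresholding is itself proved in a few lines. Section \ref{sec:setup} fixes the notation and reviews related arguments. Section \ref{sec:frame} gives the identity and states the convergence theorem, followed by the selection and screening theorems of \cite{gist}, for which we also give short proofs. Section \ref{sec:examples} contains examples that delimit the statements, and Section \ref{sec:concl} concludes. The proofs are in the Appendices. That of the convergence theorem consists of \eqref{identity} and Appendix \ref{app:conv}.

\section{Model Setup and The Relaxation Challenge}
\label{sec:setup}

This section describes the iteration and its energy function, and then surveys the earlier analyses. Let $\vy\in\mathbb R^N$ be the signal and $\mX$ the dictionary. The columns of $\mX$ are partitioned into groups indexed by $f\in\mathcal F$. A group is a cosine-sine pair in the \emph{group form} and a single column in the \emph{non-group form}, so one argument serves both. Subscripts $f$ and $S\subset\mathcal F$ select groups, and $nz(\vb)=\{f:\vb_f\ne\bs0\}$. We write $\mS=\mX^T\mX$ and $\mS_S=\mX_S^T\mX_S$.

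A \emph{thresholding rule} \cite{she09} is an odd, nondecreasing, unbounded function $\Theta$ with $0\le\Theta(t)\le t$ for $t\ge0$. It acts on vectors by $[\vec\Theta(\vx)]_f=\Theta(\|\vx_f\|_2)\,\vx_f/\|\vx_f\|_2$, with value $\bs0$ when $\vx_f=\bs0$. Examples, with $\lambda>0$ and $\eta\ge0$, are the soft rule $\mathrm{sgn}(t)(|t|-\lambda)_+$ and the hard-ridge rule $t1_{|t|\ge\lambda}/(1+\eta)$, which is the hard rule when $\eta=0$. The penalties associated with $\Theta$ are
\begin{align}
P(t)=P(0)+\int_0^{|t|}(\psi(u)-u)\rd u+q(t),\qquad \psi(u):=\sup\{s:\Theta(s)\le u\}, \label{pen}
\end{align}
where $q\ge0$ is any function that vanishes on the range of $\Theta$. The objective is
\begin{align}
F(\vb)=\tfrac12\|\vy-\mX\vb\|_2^2+P(\vb),\qquad P(\vb):=\sum_{f}P(\|\vb_f\|_2). \label{obj}
\end{align}
On $[0,\infty)$ the function $\psi$ is finite and nondecreasing, with $\psi(u)\ge u$. Hence the integral in \eqref{pen} is continuous and nonnegative, and $F$ is bounded below.

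As in \cite{gist}, the data are scaled so that $\|\mX\|_2<1$. Then $\mA:=\mI-\mS$ is positive definite, and we put
\begin{align*}
\|\bs v\|_*^2:=\bs v^T\mA^{-1}\bs v,\qquad T(\vb):=\vb+\mX^T(\vy-\mX\vb)=\mA\vb+\mX^T\vy.
\end{align*}
A \emph{$\Theta$-estimator} is a solution of $\vb=\vec\Theta(T(\vb))$. The GIST fitting algorithm \cite[Algorithm 1]{gist} starts from any $\vb^{(0)}$ and iterates
\begin{align}
\vx^{(j+1)}=(1-\omega)\vx^{(j)}+\omega T(\vb^{(j)}),\qquad \vb^{(j+1)}=\vec\Theta(\vx^{(j+1)}). \label{iter}
\end{align}
Its first step is unrelaxed, which amounts to setting $\vx^{(0)}=T(\vb^{(0)})$. In this notation the energy function of \cite{gist} is
\begin{align*}
G(\vg,\vz,\vb,\vx)={}&F(\vg)+\frac\omega2(\vg-\vb)^T\mA(\vg-\vb)+\frac{(1-\omega)^2}{2\omega}\|\vz-\vx\|_*^2\\
&+\frac{1-\omega}2\left(\|T(\vg)-\vx\|_*^2+\|T(\vb)-\vz\|_*^2-\|T(\vb)-\vx\|_*^2\right).
\end{align*}
The convergence theorem concerns only the values
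\begin{align}
G_j:=G(\vb^{(j)},\vx^{(j)},\vb^{(j)},\vx^{(j)})=F(\vb^{(j)})+\frac{1-\omega}2\|\vr^{(j)}\|_*^2,\qquad \vr^{(j)}:=T(\vb^{(j)})-\vx^{(j)}, \label{Gj}
\end{align}
and we make no other use of $G$. We call $\vr^{(j)}$ the \emph{residual}.

For $\omega=1$, descent follows from the usual surrogate function \cite{ddd,bd,she09,she12}; see \cite{swj} for a general Bregman treatment. For $\omega\ne1$, the closest analyses we know besides \cite{gist} come from optimization. Up to sign, the residual is Robinson's normal map \cite{robinson}. Ouyang and Milzarek \cite{om} introduced a merit function that adds a multiple of its squared Euclidean norm to the objective. Qiu, Jiang and Milzarek \cite{qjm} apply it to a stochastic version of \eqref{iter} with a general smooth loss. They estimate the two terms separately, and need a convex penalty and small steps. Niu \cite{niu} studies the same relaxation for a difference of twice differentiable convex functions, and proves descent of the objective for $0<\omega<1$. Neither result covers an arbitrary $\Theta$ or gives the inequality for $G_j$.

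\section{Residual Framework}
\label{sec:frame}

This section presents the identity and then the three theorems, in the order of \cite{gist}.

\subsection{Completing the square}

Expand the loss and the squared residual:
\begin{align*}
\tfrac12\|\vy-\mX\vb\|_2^2&=\tfrac12\vb^T\mS\vb-\vb^T\mX^T\vy+\tfrac12\|\vy\|_2^2,\\
\tfrac12\|T(\vb)-\vx\|_*^2&=\tfrac12\vb^T\mA\vb+\vb^T(\mX^T\vy-\vx)+\tfrac12\|\mX^T\vy-\vx\|_*^2.
\end{align*}
Since $\mS+\mA=\mI$, adding the two lines gives
\begin{align}
F(\vb)+\tfrac12\|T(\vb)-\vx\|_*^2=\tfrac12\|\vb\|_2^2-\vb^T\vx+P(\vb)+c(\vx), \label{identity}
\end{align}
where $c(\vx)$ does not depend on $\vb$. The right side is the separable problem that thresholding solves. So the second half of \eqref{iter} minimizes the left side in $\vb$, while the first half multiplies $T(\vb)-\vx$ by $1-\omega$.

The function in \eqref{identity} is of a known kind. It is a quadratic case of the primal-dual objective of difference-of-convex programming, as used by Banert and Bo\c{t} \cite[Eq.~(4)]{bb}. Similar auxiliary variables occur in half-quadratic regularization \cite{gy,aig} and in the EM derivation of iterative thresholding \cite{fn}. Relaxing a quadratic minimization by a factor in $(0,2)$ is the classical idea of successive over-relaxation. What we add is the observation that GIST has this structure, and that the inequality of \cite{gist} is exactly the resulting descent inequality.

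\subsection{Convergence of the fitting algorithm}

The continuity assumption of \cite{gist} is needed only to identify the limit points.

\emph{Assumption $\mathfrak A$}: the closure of $\{\vx^{(j)}\}_{j\ge1}$ contains no discontinuity of $\vec\Theta$.

\begin{theorem}\label{th:conv}
Let $\Theta$ be a thresholding rule, let $P$ satisfy \eqref{pen}, and let $0<\omega<2$. The following hold for \eqref{iter}, in group or non-group form.\\
(i) For every $j\ge0$,
\begin{align}
G_{j+1}\le G_j-\delta_1-\delta_2, \label{decrease}
\end{align}
where
\begin{align*}
\delta_1=\frac{1-\omega}{2\omega}\|\vx^{(j+1)}-\vx^{(j)}\|_*^2,\qquad
\delta_2=\frac1{2\omega}\|\omega\mA(\vb^{(j)}-\vb^{(j+1)})+(1-\omega)(\vx^{(j)}-\vx^{(j+1)})\|_*^2.
\end{align*}
In particular, $G_j$ is nonincreasing when $\omega\le1$.\\
(ii) The algorithm converges: $G_j$ has a finite limit, and $\vr^{(j)}$, $\vb^{(j+1)}-\vb^{(j)}$ and $\vx^{(j+1)}-\vx^{(j)}$ tend to zero.\\
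(iii) Under Assumption $\mathfrak A$, every limit point $\vb^\circ$ of $\{\vb^{(j)}\}$ is a $\Theta$-estimator, and $G_j\to F(\vb^\circ)$.
\end{theorem}

The case $0<\omega\le1$ is \cite[Theorem 1]{gist}. Convergence has here the meaning it has in the proof given there: the energy converges, the increments vanish, and limit points are $\Theta$-estimators. Neither proof shows that $\{\vb^{(j)}\}$ has a limit for every $\Theta$. For the three rules singled out in \cite{gist}, this further property follows quickly.

\begin{corollary}\label{cor}
The whole sequence $(\vb^{(j)},\vx^{(j)})$ has a limit for the hard and hard-ridge rules when $0<\omega<2$, and for the soft rule when $0<\omega\le1$.
\end{corollary}

\subsection{Statistical analysis}

We turn to the selection bounds of \cite[Theorem 2]{gist}, which are not needed for Theorem \ref{th:conv}. In this subsection $\mX$ is the unscaled dictionary, with columns of norm $\sqrt N$, and the group algorithm is applied to $(\mX/\tau_0,\vy/\tau_0)$ with $\tau_0=\|\mX\|_2$. Thus $T(\vb)=\vb+\mX^T(\vy-\mX\vb)/\tau_0^2$. Suppose $\vy=\mX\vb^*+\ve$ with $\ve\sim N(\bs0,\sigma^2\mI)$. Let $S=nz(\vb^*)$, $p=|S|$, $p_z=|\mathcal F|-p$, and
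\begin{align*}
\mu:=\mu_{\min}(\mS_S)/N,\qquad \kappa:=\max_{f\notin S}\|\mX_f^T\mX_S\|_2/(N\sqrt p),
\end{align*}
where $\mu_{\min}$ is the smallest eigenvalue. Let $P_1$ and $P_{02}$ be the probabilities that some $\Theta$-estimator has $nz(\hat\vb)=S$, for the soft and hard-ridge rules respectively. As in \cite{gist}, these concern existence. The algorithm returns such an estimator when started from it, and nothing is asserted about other starting points.

\begin{theorem}\label{th:sel}
Suppose $\mu>0$.\\
(i) For the soft rule, $1-P_1\le p_ze^{-M^2/4}+pe^{-L^2/2}$, provided that
\begin{align*}
M:=\frac{\lambda\tau_0^2}{\sigma\sqrt N}\Big(1-\frac{\kappa p}\mu\Big)\ge0,\qquad
L:=\Big(\min_{f\in S}\|\vb_f^*\|_2-\frac{\lambda\tau_0^2\sqrt p}{N\mu}\Big)\frac{\sqrt{N\mu}}\sigma\ge0.
\end{align*}
(ii) For the hard-ridge rule, suppose $h:=\eta\tau_0^2\le N\mu$ and let $\iota:=\min_{f\in S}\|[(\mS_S+h\mI)^{-1}\mS_S\vb_S^*]_f\|_2$. Then $1-P_{02}\le p_ze^{-M'^2/4}+pe^{-L'^2/2}$, provided that
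\begin{align*}
M':=\frac1{\sigma\sqrt N}\Big(\lambda\tau_0^2-\frac{hN\kappa\sqrt p\,\|\vb^*\|_2}{N\mu+h}\Big)\ge0,\qquad
L':=\Big(\iota-\frac\lambda{1+\eta}\Big)\frac{N\mu+h}{\sigma\sqrt{N\mu}}\ge0.
\end{align*}
\end{theorem}

The statement in \cite{gist} differs in three places. First, each exponential is replaced by $\frac e4x^2e^{-x^2/4}$, with $x=M,L,M',L'$. Our bounds imply that form when these quantities are at least $2/\sqrt e$. Second, $\iota$ is defined with $\eta$ in place of $\eta\tau_0^2$. Third, $M'$ and the condition $M'\ge0$ have $\kappa$ in place of $N\kappa$. Section \ref{sec:examples} shows that the printed statement fails on each of the three counts.

\subsection{Spectrum screening}

GIST screening \cite[Algorithm 2]{gist} is \eqref{iter} with $\vec\Theta$ replaced by a map $\vec\Theta^\#$ that keeps $m$ groups of largest norm, divides them by $1+\eta$, and sets the others to zero. Ties may be broken in any way. As in the proof of \cite[Theorem 3]{gist}, sparsity is now a constraint, and the penalty in $F$ and $G$ is $P(\vb)=\frac\eta2\|\vb\|_2^2$. Again $\|\mX\|_2<1$.

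\begin{theorem}\label{th:scr}
Let $0<\omega<2$. For $j\ge1$ the screening iterates satisfy $|nz(\vb^{(j)})|\le m$ and \eqref{decrease}. If $\eta>0$, they converge to a vector $\vb^\circ$ with $|nz(\vb^\circ)|\le m$, which is the ridge estimate restricted to $\mX_{nz(\vb^\circ)}$.
\end{theorem}

This contains \cite[Theorem 3]{gist} and removes its no-tie assumption.

\section{Examples}
\label{sec:examples}

The examples below show where the statements cannot be extended.

\subsection{The endpoint $\omega=2$}

The value $\omega=2$ is used in practice in \cite{gist}. Take the scalar problem $X=1/\sqrt2$, $y=0$, with the hard rule at $\lambda=1$ and $\beta^{(0)}=1$. For $j\ge1$ we get $\beta^{(j)}=0$ and $\xi^{(j)}=(-1)^{j+1}/2$. Assumption $\mathfrak A$ holds, but the residual does not tend to zero and $G_j=F(0)-1/4$. So parts (ii) and (iii) of Theorem \ref{th:conv} fail at $\omega=2$, although $\beta^{(j)}$ converges here.

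\subsection{The printed selection bounds}

Let $t_n=n$ for $1\le n\le N=100$, and let the signal have one frequency $f$. In each case below the hypotheses of \cite[Theorem 2]{gist} hold, and its bound on the failure probability tends to $0$ as $\sigma\to0$.

\subsubsection{Small margins}
Use the frequencies $k/N$, $1\le k<N/2$. Then $\mS=N\mI$, $\tau_0^2=N$, $\mu=1$, $\kappa=0$, and the only $\Theta$-estimator is $\vec\Theta(\vb^*+\mX^T\ve/N)$. Take the soft rule and $\|\vb_f^*\|_2=\lambda$, so that $L=0$. The probability of missing $f$ tends to $1/2$.

\subsubsection{The scale in $\iota$}
With the same dictionary, take the hard-ridge rule, $\eta=1$ and $\|\vb_f^*\|_2=3\lambda/4$. The printed $\iota$ equals $\frac{100}{101}\cdot\frac{3\lambda}4>\frac\lambda2$, yet the probability of missing $f$ tends to $1$.

\subsubsection{The scale in $M'$}
Use a grid of spacing $0.002$ and $f=0.25$, so that $\mS_S=N\mI$ and $\kappa>0$. Choose $g\ne f$ and a unit vector $\vb_S^*$ with $\|\mX_g^T\mX_S\vb_S^*\|_2=N\kappa$. Put $\lambda=2\eta\kappa/(N+h)$. For small $\eta>0$ the printed hypotheses hold strictly. A hard-ridge estimator with support $S$ must have $\hat\vb_S=\mX_S^T\vy/(N+h)$. For this vector $\|[T(\hat\vb)]_g\|_2\to\eta N\kappa/(N+h)=50\lambda$ in probability, so group $g$ survives thresholding. Hence $P_{02}\to0$.

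\section{Conclusions}
\label{sec:concl}

The convergence theorem for GIST follows from one completed square and the optimality of thresholding. The argument uses nothing about Fourier atoms or group sizes, allows over-relaxation, and applies to screening as well. Two questions remain outside it: the behavior of $\vb^{(j)}$ at $\omega=2$, and whether the whole sequence has a limit for every thresholding rule.

\appendices

\section{Proof of Theorem \ref{th:conv}}
\label{app:conv}

The following fact is known \cite{she09,she12}. We need neither uniqueness nor continuity, and so can prove it directly.

\begin{lemma}\label{lm:prox}
$\vec\Theta(\vx)$ minimizes $\frac12\|\vb\|_2^2-\vb^T\vx+P(\vb)$.
\end{lemma}

\begin{IEEEproof}
Fix a group and write $t=\|\vx_f\|_2$, $\rho=\|\vb_f\|_2$. By \eqref{pen}, the Cauchy--Schwarz inequality and $q\ge0$,
\begin{align*}
\tfrac12\rho^2-\vb_f^T\vx_f+P(\rho)\ge P(0)+\int_0^\rho(\psi(u)-t)\rd u,
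\end{align*}
with equality at $\vb_f=[\vec\Theta(\vx)]_f$. Since $\Theta$ is nondecreasing, $\psi(u)\le t$ for $u<\Theta(t)$ and $\psi(u)\ge t$ for $u\ge\Theta(t)$. So the integral is smallest at $\rho=\Theta(t)$.
\end{IEEEproof}

By the lemma, $\vb^{(j+1)}$ minimizes \eqref{identity} for $\vx=\vx^{(j+1)}$. Compare it with $\vb^{(j)}$. Since $T(\vb^{(j)})-\vx^{(j+1)}=(1-\omega)\vr^{(j)}$, we obtain
\begin{align}
F(\vb^{(j+1)})+\tfrac12\|\vr^{(j+1)}\|_*^2\le F(\vb^{(j)})+\tfrac12(1-\omega)^2\|\vr^{(j)}\|_*^2. \label{key}
\end{align}

(i) The definitions give
\begin{align}
\vx^{(j+1)}-\vx^{(j)}=\omega\vr^{(j)},\qquad \mA(\vb^{(j+1)}-\vb^{(j)})=\vr^{(j+1)}-(1-\omega)\vr^{(j)}. \label{steps}
\end{align}
Hence $\delta_1=\frac{\omega(1-\omega)}2\|\vr^{(j)}\|_*^2$ and $\delta_2=\frac\omega2\|\vr^{(j+1)}\|_*^2$. By \eqref{Gj}, the left side of \eqref{key} is $G_{j+1}+\delta_2$ and the right side is $G_j-\delta_1$.

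(ii) By \eqref{key}, the sequence $F(\vb^{(j)})+\frac12\|\vr^{(j)}\|_*^2$ drops by at least $\frac{\omega(2-\omega)}2\|\vr^{(j)}\|_*^2$ at step $j$. It is bounded below, so it has a finite limit $\ell$ and $\vr^{(j)}\to\bs0$. Thus $F(\vb^{(j)})$ and $G_j$ both tend to $\ell$, and the increments tend to zero by \eqref{steps}.

(iii) Suppose $\vb^{(j_l)}\to\vb^\circ$. Then $\vx^{(j_l)}=T(\vb^{(j_l)})-\vr^{(j_l)}\to T(\vb^\circ)$, so Assumption $\mathfrak A$ gives $\vb^\circ=\vec\Theta(T(\vb^\circ))$. Now $\vb^\circ$ and all $\vb^{(j)}$, $j\ge1$, lie in the range of $\vec\Theta$. There the terms $q$ vanish, so $F$ agrees with a continuous function. Therefore $\ell=\lim_lF(\vb^{(j_l)})=F(\vb^\circ)$. \hfill$\blacksquare$

\section{Proof of Corollary \ref{cor}}

Given Theorem \ref{th:conv}, the standard arguments for $\omega=1$ apply: freezing of the support \cite{bd} and nonexpansiveness \cite{ddd}. Since $\vx^{(j)}-T(\vb^{(j)})\to\bs0$, it suffices to show that $\vb^{(j)}$ converges.

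For the hard-ridge rule with $\eta\ge0$, every nonzero group of $\vb^{(j)}$, $j\ge1$, has norm at least $\lambda/(1+\eta)$. The increments vanish, so $nz(\vb^{(j)})$ is eventually a fixed set $S$. From then on $\vx_S^{(j)}=(1+\eta)\vb_S^{(j)}$. Let $\bs b$ solve the normal equations $(\mS_S+\eta\mI)\bs b=\mX_S^T\vy$. Then \eqref{iter} reads
\begin{align*}
\vb_S^{(j+1)}-\bs b=\Big(\mI-\frac\omega{1+\eta}(\mS_S+\eta\mI)\Big)(\vb_S^{(j)}-\bs b).
\end{align*}
The matrix is symmetric with eigenvalues in $(-1,1]$, so its powers converge.

For the soft rule, $F$ is coercive and $F(\vb^{(j)})$ is bounded, so a limit point $\vb^\circ$ exists. By the proof of part (iii), $\vx^\circ=T(\vb^\circ)$ is a limit point of $\{\vx^{(j)}\}$ and a fixed point of the update $\vx\mapsto(1-\omega)\vx+\omega T(\vec\Theta(\vx))$. This update is nonexpansive for $\omega\le1$, because $T$ and soft thresholding are. Hence $\|\vx^{(j)}-\vx^\circ\|_2$ is nonincreasing for $j\ge1$ and tends to zero, and $\vb^{(j)}\to\vb^\circ$. \hfill$\blacksquare$

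\section{Proof of Theorem \ref{th:sel}}

We fit the model on the true support and check that the fit is a $\Theta$-estimator. This is the primal-dual witness method \cite{wainwright}, and it also underlies \cite{she09,gist}. Working with $\vy-\mX\hat\vb$ lets us treat both rules together.

If $\bs B$ has at most two rows and $\|\bs B\|_2\le a$ with $a>0$, the singular value decomposition bounds $\|\bs B\ve\|_2^2$ by $a^2\sigma^2$ times a $\chi^2(2)$ variable. That variable is exponential with mean $2$, so
\begin{align}
\Pr(\|\bs B\ve\|_2\ge a\sigma x)\le e^{-x^2/2},\qquad x\ge0. \label{tail}
\end{align}

Put $(w,h)=(\lambda\tau_0^2,0)$ in case (i) and $(w,h)=(0,\eta\tau_0^2)$ in case (ii). In case (ii), write $M,L$ for $M',L'$. Let $\hat\vb$ minimize $\frac12\|\vy-\mX\vb\|_2^2+\frac h2\|\vb\|_2^2+w\sum_f\|\vb_f\|_2$ among vectors supported in $S$. The optimality condition is
\begin{align}
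\mX_S^T(\vy-\mX\hat\vb)=h\hat\vb_S+\bs v, \label{kkt}
\end{align}
where $\|\bs v_f\|_2\le w$, and $\bs v_f=w\hat\vb_f/\|\hat\vb_f\|_2$ if $\hat\vb_f\ne\bs0$. With $\mR=(\mS_S+h\mI)^{-1}$ it gives
\begin{align}
\hat\vb_S&=\mR\mS_S\vb_S^*-\mR\bs v+\mR\mX_S^T\ve, \label{fit}\\
\vy-\mX\hat\vb&=\mX_S\mR(h\vb_S^*+\bs v)+(\mI-\mX_S\mR\mX_S^T)\ve. \label{res}
\end{align}
We have $\|\mX_f\|_2\le\sqrt{2N}$ and $\|\mI-\mX_S\mR\mX_S^T\|_2\le1$. Also $\|\mR\mX_S^T\|_2\le\sqrt{N\mu}/(N\mu+h)$, because $\sqrt d/(d+h)$ is decreasing for $d\ge N\mu\ge h$. By \eqref{tail}, outside an event of probability at most $p_ze^{-M^2/4}+pe^{-L^2/2}$,
\begin{align*}
\|\mX_f^T(\mI-\mX_S\mR\mX_S^T)\ve\|_2<\sigma\sqrt NM\quad(f\notin S),\qquad
\|[\mR\mX_S^T\ve]_f\|_2<\frac{\sigma\sqrt{N\mu}\,L}{N\mu+h}\quad(f\in S).
\end{align*}

Assume these inequalities, and note that $\|\mR\|_2=1/(N\mu+h)$ and $\|\bs v\|_2\le w\sqrt p$. For $f\notin S$, \eqref{res} yields
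\begin{align*}
\tau_0^2\|[T(\hat\vb)]_f\|_2<\frac{N\kappa\sqrt p\,(h\|\vb^*\|_2+w\sqrt p)}{N\mu+h}+\sigma\sqrt NM=\lambda\tau_0^2,
\end{align*}
so this group is thresholded to zero. For $f\in S$, \eqref{fit} and the definition of $L$ yield $\|\hat\vb_f\|_2>0$ in case (i) and $\|\hat\vb_f\|_2>\lambda/(1+\eta)$ in case (ii). By \eqref{kkt}, $[T(\hat\vb)]_f$ equals $(1+\lambda/\|\hat\vb_f\|_2)\hat\vb_f$ in case (i) and $(1+\eta)\hat\vb_f$ in case (ii). In both cases it is thresholded to $\hat\vb_f$. So $\hat\vb$ is a $\Theta$-estimator with support $S$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{th:scr}}

Among vectors supported in a set $S$, the minimum of $\frac{1+\eta}2\|\vb\|_2^2-\vb^T\vx$ is $-\|\vx_S\|_2^2/(2+2\eta)$, attained at $\vb_S=\vx_S/(1+\eta)$. Hence, as observed in \cite{gist}, $\vec\Theta^\#(\vx)$ minimizes this function subject to $|nz(\vb)|\le m$. Every $\vb^{(j)}$ with $j\ge1$ meets the constraint, so \eqref{key} holds for $j\ge1$. Parts (i) and (ii) of Theorem \ref{th:conv} used only \eqref{key}, \eqref{steps} and a lower bound on $F$, so they hold here too.

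Let $\eta>0$. Write $\bs b(S)$ for the minimizer of $F$ among vectors supported in $S$, and $S_j$ for the $m$ groups kept at step $j$. For $S=S_j$ we have $\vx_S^{(j)}=(1+\eta)\vb_S^{(j)}$, and so
\begin{align*}
\vr_S^{(j)}=\mX_S^T\vy-(\mS_S+\eta\mI)\vb_S^{(j)}=(\mS_S+\eta\mI)[\bs b(S)-\vb^{(j)}]_S.
\end{align*}
Thus $\|\vb^{(j)}-\bs b(S_j)\|_2\le\|\vr^{(j)}\|_2/\eta\to0$. Since the increments of $\vb^{(j)}$ vanish, so do those of $\bs b(S_j)$. The latter sequence takes finitely many values, so it is eventually a constant $\vb^\circ=\bs b(S)$, and $\vb^{(j)}\to\vb^\circ$. Finally, $nz(\vb^\circ)\subset S$ gives $|nz(\vb^\circ)|\le m$ and $\vb^\circ=\bs b(nz(\vb^\circ))$. \hfill$\blacksquare$

\end{document}
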